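# CONTINUITY CAN FORCE A DICTATOR IN MULTICRITERIA LOCATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an unconstrained multicriteria location problem with $\ell\ge2$ demand points in $\mathbb R^n$. We ask whether a weak Pareto optimal solution can be chosen continuously in the demand points, other than by always taking the demand point of one fixed customer. For smooth gauges depending continuously on the demand points, such a choice always exists if $\ell>n$, and can fail to exist whenever $\ell\le n$. If $n\ge\ell^2+3$, it can fail to exist even when each customer has a fixed individual norm, and such systems of norms are dense. For one fixed gauge shared by all customers, a continuous choice treating the customers symmetrically always exists in the plane, but can fail to exist when $n\ge3$ and $\ell$ is even.

2020 *Mathematics Subject Classification.* 90B85, 54C65, 91B14.
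*Key words and phrases.* multicriteria location problem, gauge, Pareto optimality, continuous selection, dictatorship.

## 1 Introduction and preliminaries

Let $I\equiv\{1,\dots,\ell\}$, $\ell\ge2$, be a set of customers with demand points $d=(d_1,\dots,d_\ell)\in\mathbb R^{n\ell}$. For $i\in I$ and $a\in\mathbb R^n$, let $B_i(a)\subset\mathbb R^n$ be a compact convex neighborhood of the origin, with gauge $\gamma_{i,a}(z)\equiv\inf\{r>0:z\in rB_i(a)\}$. We study the unconstrained case of the model of Kon [8]:

$$(\mathrm P_d)\qquad \min_{x\in\mathbb R^n}\ f(x,d)\equiv\big(\gamma_{1,d_1}(x-d_1),\dots,\gamma_{\ell,d_\ell}(x-d_\ell)\big).$$

Each $B_i$ is assumed continuous in the Hausdorff metric, so that $f$ is continuous. If the $B_i$ are constant, the gauges are called *fixed* and are written $\gamma_i$. A gauge is *smooth* if it is differentiable outside the origin. The Euclidean norm is denoted by $\|\cdot\|$.

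**Definition 1.** A point $x$ is a *weak Pareto optimal solution* of $(\mathrm P_d)$ if no $y$ satisfies $f(y,d)<f(x,d)$ in every component. It is a *Pareto optimal solution* if $f(y,d)\le f(x,d)$ implies $f(y,d)=f(x,d)$. The sets of these solutions are denoted by $WMS(d)$ and $MS(d)$, respectively.

**Definition 2.** A set-valued mapping $G:\mathbb R^{n\ell}\rightsquigarrow\mathbb R^n$, possibly with empty values, is *lower semicontinuous* if $\{d:G(d)\cap V\ne\emptyset\}$ is open for every open set $V$.

In the motivating example of [8], the demand points are estimates of the customers' favorite products, and a company must finally select one product from $WMS(d)$. The results of [8] concern the stability of the whole solution set. The company, however, needs its selected product to be stable. This suggests the following definition.

**Definition 3.** A *rule* is a continuous mapping $\varphi:\mathbb R^{n\ell}\to\mathbb R^n$ with $\varphi(d)\in WMS(d)$ for all $d$. It is a *Pareto rule* if $\varphi(d)\in MS(d)$ for all $d$. It is *dictatorial* if there is $i\in I$ with $\varphi(d)=d_i$ for all $d$. It is *anonymous* if it is invariant under permutations of the demand points.

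Dictatorial rules always exist. Our question is whether there must be any others. For strictly convex gauges, $WMS$ and $MS$ are continuous [8, Theorems 4, 10 and 12], and minimizing the sum of the squared distances gives a rule that is not dictatorial. Without strict convexity, we obtain the following answers.

* There are smooth gauges, depending on the demand points, for which every rule is dictatorial if and only if $\ell\le n$ (Theorems 1 and 3).
* If $n\ge\ell^2+3$, any $\ell$ fixed norms can be approximated by fixed norms for which every lower semicontinuous submapping of $WMS$ contains only demand points. In particular, every rule is dictatorial (Theorem 4).
* For one common fixed gauge, an anonymous Pareto rule exists if $n\le2$. If $n\ge3$ and $\ell$ is even, there may be no anonymous rule (Theorem 5).

To our knowledge, dictatorship in a location problem has not previously been derived from continuity and efficiency alone. The impossibility theorems for facility location in [9] and [12] assume strategy-proofness. In topological social choice, the obstruction to continuous, anonymous and unanimous aggregation is noncontractibility of the space of preferences [3]. On spheres, the Pareto condition leads to rules that are homotopic to dictatorships [2]. The nonexistence of continuous selections of Fréchet means in [6] also rests on noncontractibility. Here the space of preferences is $\mathbb R^n$, and the rules are equal to dictatorships.

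The closest work in approximation theory is that of Brown [1], on metric projections without continuous selections. The idea of looking at the largest lower semicontinuous submapping is taken from there. See also [5] for semicontinuity in Weber problems with gauges, and [11] for minimizers of sums of squared polyhedral norms.

Section 2 constructs the gauges, Section 3 contains the theorems, and Section 4 gives conclusions.

## 2 Auxiliary results

We begin with the weighting method for convex problems (see [4, Chapter 3]), applied to the squared distances.

**Lemma 1.** A point belongs to $WMS(d)$ if and only if it minimizes $\sum_iw_i\gamma_{i,d_i}(x-d_i)^2$ for some $w\ge0$ with $\sum_iw_i=1$. If all $w_i$ are positive, every minimizer belongs to $MS(d)$.

**Lemma 2.** Let $\Pi\subset\mathbb R^n$ be a subspace of dimension at least two, and let $\varphi:\Pi^\ell\to\mathbb R^n$ be continuous. If $\varphi(d)\in\{d_1,\dots,d_\ell\}$ on a dense set, then there is $i$ with $\varphi(d)=d_i$ on $\Pi^\ell$.

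**Proof.** By continuity, the inclusion holds everywhere. The configurations of distinct points form a connected dense set. This set is partitioned by the relatively closed sets $\{d:\varphi(d)=d_i\}$, so one of them fills it. □

Next, we construct gauges whose normal direction cannot vary throughout any continuous family of points.

**Lemma 3.** Every gauge $\gamma_0$ can be approximated, uniformly on the unit sphere, by smooth gauges $\gamma$ with the following property. If $U$ is a nonempty open subset of a Euclidean space and $\alpha:U\to\mathbb R^n\setminus\{0\}$ is continuous, then the direction of $\nabla\gamma(\alpha(\cdot))$ is constant on some nonempty open subset of $U$. If $\gamma_0$ is a norm, $\gamma$ can be taken to be a norm.

**Proof.** Approximate the unit ball of $\gamma_0$ by a polytope $\{z:\langle a_j,z\rangle\le1,\ j=1,\dots,N\}$, using a symmetric list of vectors $a_j$ if $\gamma_0$ is a norm. Let $c$ be the Cantor function, extended by $0$ to the left and by $1$ to the right, and put

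$$\Phi(z)\equiv\sum_{j=1}^N\int_0^{\langle a_j,z\rangle-1}c(t)\,dt .$$

This function is convex, of class $C^1$, nonnegative, and zero exactly on the polytope. For small $\theta>0$, the body $\{\Phi\le\theta\}$ is close to the polytope, and $\nabla\Phi\neq0$ on its boundary. Its gauge $\gamma$ is therefore smooth, and $\nabla\gamma(z)$ is a positive multiple of

$$\sum_{j=1}^N c\big(\langle a_j,z\rangle/\gamma(z)-1\big)\,a_j .$$

A continuous real function $\beta$ on a ball is either constant or takes a value outside the Cantor set. In both cases, $c\circ\beta$ is constant on a smaller ball. Apply this successively to the $N$ coefficients above, with $z=\alpha(\cdot)$. □

The rest of this section concerns fixed norms and is used only for Theorem 4. **Until the end of the section, assume that $n\ge\ell^2+3$.** In particular, $n\ge2\ell+3$.

Let $\mathcal G$ be the set of strongly convex functions $g:\mathbb R^n\to\mathbb R$ with $g(\lambda p)=\lambda^2g(p)$ for all real $\lambda$. We give it the topology of uniform convergence on the unit sphere. The conjugate of $g\in\mathcal G$ has a Lipschitz gradient and equals $\gamma^2/2$ for a norm $\gamma$, which depends continuously on $g$. Thus a tuple $g=(g_1,\dots,g_\ell)\in\mathcal G^\ell$ describes $\ell$ norms $\gamma_i$.

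For $J\subset I$ with $m\equiv|J|\ge2$, put $\Delta\equiv\{s\in(0,\infty)^J:\sum_i s_i=1\}$. A *weight set* for $J$ is a set $K=\{s\in\Delta:\min_i s_i\ge1/r\}$ with an integer $r>m$. We define

$$E_J(s,d)\equiv\operatorname*{argmin}_x\sum_{i\in J}\frac{\gamma_i(x-d_i)^2}{2s_i},\qquad E_J(K,d)\equiv\bigcup_{s\in K}E_J(s,d).$$

Limits of minimizers are minimizers, so the relation $x\in E_J(K,d)$ is closed in $(x,d,g)$.

Putting $p_i=\nabla g_i^*(x-d_i)/s_i$, we see that $x\in E_J(s,d)$ if and only if there are vectors $p_i$ with

$$x-d_i\in s_i\,\partial g_i(p_i)\quad(i\in J),\qquad\sum_{i\in J}p_i=0.\tag{1}$$

These are also the optimality conditions for minimizing the strongly convex function $\sum_{i\in J}(s_ig_i(p_i)+\langle d_i,p_i\rangle)$ subject to $\sum_{i\in J}p_i=0$. Hence $p_i=p_i(s,d)$ is unique and is continuous in $(s,d,g)$. Regarded as a function of $s\in(0,\infty)^J$, it is homogeneous of degree $-1$.

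We say that a set has *dimension at most $k$* if it is covered by countably many smooth images of open subsets of $\mathbb R^k$. In a space of larger dimension, such a set has measure zero.

**Definition 4.** A *tame tuple* is a tuple $g\in\mathcal G^\ell$ together with closed symmetric cones $Z_i\ni0$, not necessarily convex, such that $g_i$ is $C^\infty$ outside $Z_i$ and the cone

$$\{(p,z):p\in Z_i,\ z\in\partial g_i(p)\}$$

has dimension at most $\ell+1$.

A *modification* of it is a tame tuple $(\tilde g_i,\tilde Z_i)$ such that $Z_i\subset\tilde Z_i$ and $\tilde g_i=g_i$ on a neighborhood of $Z_i\setminus\{0\}$. The modification has *size at most $\varepsilon$* if, for every $i$, we have $|\tilde g_i-g_i|\le\varepsilon\|\cdot\|^2$ and $\tilde g_i-g_i+\varepsilon\|\cdot\|^2$ is convex.

The following lemma is a general position argument of the kind used in Whitney's embedding theorem.

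**Lemma 4.** Let a tame tuple, a weight set $K$ for $J$, and a nonempty open set $U\subset\mathbb R^{n\ell}$ be given. After a modification of arbitrarily small size, there are $d\in U$ and a convex open neighborhood $\Delta_0$ of $K$ in $\Delta$ with the following properties. On $\Delta_0$, the functions $p_i(s)\equiv p_i(s,d)$, $i\in J$, are smooth and avoid $Z_i$, and

(a) each mapping $s\mapsto\mathbb Rp_i(s)$ is an embedding into projective space;

(b) the vectors $p_i(s)$, $i\in J$, and their first derivatives together span a subspace of dimension $m(m-1)$.

**Proof.** Take $J=\{1,\dots,m\}$ and disregard the other demand points.

*Step 1: avoiding the cones.* Write (1) as $d_i=x-s_iz_i$ with $z_i\in\partial g_i(p_i)$. Consider the configurations $d$ for which, for some $s$, exactly $k\ge1$ of the vectors $p_i$ lie in their cones $Z_i$.

If $k=m$, each $s_iz_i$ lies in a cone of dimension at most $\ell+1$. These configurations have dimension at most $n+m(\ell+1)<nm$.

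If $k<m$, one of the vectors $p_j\notin Z_j$ is determined by the others, and $z_j=\nabla g_j(p_j)$. The dimension is then at most

$$n+(m-1)+k(\ell+1)+(m-1-k)n<nm .$$

We can therefore choose $d^0\in U$ such that the compact sets $p_i(K,d^0)$ avoid $Z_i$.

Choose even functions $\chi_i$, smooth outside the origin and homogeneous of degree zero, which equal $1$ near $p_i(K,d^0)$ and $0$ near $Z_i\setminus\{0\}$. For small symmetric matrices $Q_i$, consider the modification

$$g_i(p)+\tfrac12\chi_i(p)\langle Q_ip,p\rangle .$$

For $(Q,d)$ near $(0,d^0)$ and $s$ in a neighborhood $\Delta_1$ of $K$, each $p_i$ lies in the interior of $\{\chi_i=1\}$. By the implicit function theorem, $p$ and $x$ are smooth in $(Q,d,s)$. We show that almost every such $(Q,d)$ has the required properties.

*Step 2: ranks.* Let $H_i$ be the Hessian of the modified function at $p_i$, so that $z_i=H_ip_i$. Put $R_i\equiv(s_iH_i)^{-1}$ and $R\equiv\sum_iR_i$. Differentiation of (1) gives

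$$s_k\frac{\partial p_i}{\partial s_k}=R_iR^{-1}p_k-\delta_{ik}p_k,\qquad\frac{\partial p_i}{\partial d_j}=R_iR^{-1}R_j\quad(j\ne i).\tag{2}$$

The formulas $Q_i=H_i-\nabla^2g_i(p_i)$ and $d_i=x-s_iH_ip_i$ express $(Q,d)$ smoothly in terms of $(H,p,x,s)$, where $\sum_i p_i=0$. The latter space has $m-1$ more dimensions than the former. Hence an event of codimension at least $m$ in the latter space occurs, for almost every $(Q,d)$, at no $s\in\Delta_1$. We exclude two events in this way.

The first is that $z_1$ and $z_2$ are parallel. Since $H_i\mapsto H_ip_i$ is onto, this event has codimension $n-1\ge m$.

The second is that the $m(m-1)$ vectors

$$p_k,\qquad R_iR^{-1}p_k\qquad(1\le i,k<m)\tag{3}$$

are linearly dependent. For fixed $s$, use $R$, $C_i\equiv R^{-1/2}R_iR^{-1/2}$ and $q_k\equiv R^{-1/2}p_k$, with $i,k<m$, as coordinates. Multiplication by $R^{-1/2}$ turns (3) into the vectors $q_k$ and $C_iq_k$. Dependence of the $q_k$ has codimension $n-m+2\ge m$. If the $q_k$ are independent, the components of the $C_iq_k$ orthogonal to their span vary freely with the symmetric matrices $C_i$. Dependence of these components has codimension $n-m+2-(m-1)^2\ge m$.

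Independence of (3), together with (2), $\sum_ip_i=0$ and $\sum_iR_iR^{-1}=\mathrm{Id}$, gives (b). It also shows that, for every $i\le m$, the vectors $\partial p_i/\partial s_k$, $k<m$, are independent modulo $p_i$. By homogeneity, the mappings in (a) are immersions.

*Step 3: injectivity.* Suppose first that $p_j(s)$ and $p_j(s')$ are parallel for every $j$. Then $x(s)-x(s')$ is parallel to both $z_1$ and $z_2$, so it is zero. Hence $s_jp_j(s)=s'_jp_j(s')$, and $\sum_j(s_j/s_j')p_j(s)=0$. Since $p_1,\dots,p_{m-1}$ are independent, $s=s'$.

Thus, if $p_i(s)=\lambda p_i(s')$ with $s\ne s'$, there is $j\ne i$ such that $p_j(s)$ and $p_j(s')$ are independent. A variation $\dot Q_j$ with $\dot Q_jp_j(s')=0$ leaves $p(s')$ unchanged. To first order, it acts on $p(s)$ like the variation $s_j\dot Q_jp_j(s)$ of $d_j$, and this can be any vector orthogonal to $p_j(s')$. By (2), the derivative of $p_i(s)-\lambda p_i(s')$ with respect to $Q$ has rank at least $n-1$.

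The variables $(s,s',\lambda)$ number only $2m-1<n-1$. Hence almost every $(Q,d)$ admits no such solution. The immersions are then injective on $\Delta_1$, so they are embeddings on any $\Delta_0$ with compact closure in $\Delta_1$. □

**Definition 5.** A closed ball $V\subset\mathbb R^n$ with rational center and radius is *avoidable* for $(J,K,d)$ if there are $d'$ arbitrarily close to $d$ with $E_J(K,d')\cap V=\emptyset$. The triple $(J,K,d)$ is *blocked* if the interiors of its avoidable balls cover $\mathbb R^n$.

The next lemma is the main step. It stretches each solution into a short segment of equally good solutions. It also arranges that arbitrarily small movements of one demand point can push the solution into either half of that segment.

**Lemma 5.** With the data of Lemma 4, there are $d\in U$ and a modification $(\tilde g_i,\tilde Z_i)$ of arbitrarily small size for which $(J,K,d)$ is blocked and $p_i(K,d)\subset\tilde Z_i\setminus\{0\}$ for $i\in J$.

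**Proof.** Apply Lemma 4, and denote the resulting tuple again by $g$. Take $J=\{1,\dots,m\}$, and let $x(s),p_i(s)$ solve (1).

*Step 1: construction.* The orthogonal complements of the subspaces in (b) form a smooth vector bundle of rank at least two over the convex set $\Delta_0$. Choose smooth orthonormal sections $v(s),w(s)$ of this bundle. By (a),

$$\Lambda_i\equiv\{\lambda p_i(s):\lambda\ne0,\ s\in\Delta_0\}$$

is a submanifold, and $v(s),w(s)$ are normal to it at $\lambda p_i(s)$.

Choose an open symmetric cone $N_i$ with $\Lambda_i\subset N_i\subset\mathbb R^n\setminus Z_i$, on which the nearest point of $\Lambda_i$ is well defined and smooth. For $p\in N_i$ with nearest point $\lambda p_i(s)$, put

$$D_i(p)\equiv\|p-\lambda p_i(s)\|,\quad u_i(p)\equiv(\operatorname{sgn}\lambda)\langle v(s),p\rangle,\quad W_i(p)\equiv(\operatorname{sgn}\lambda)\langle w(s),p\rangle .$$

These functions are even, positively homogeneous of degree one, and zero on $\Lambda_i$. The functions $u_i,W_i,D_i^2$ are smooth, and

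$$|W_i|\le D_i,\qquad\nabla u_i(p_i(s))=v(s),\qquad\nabla W_i(p_i(s))=w(s).$$

Since $y\mapsto\|y\|y$ has a Lipschitz derivative, $W_iD_i$ has a locally Lipschitz gradient. This gradient vanishes on $\Lambda_i$.

For a constant $L>0$ to be chosen below, put $Y_1\equiv u_1+LW_1D_1$, and $Y_i\equiv u_i$ for $i>1$. Take new smooth even cutoff functions $\chi_i\ge0$, homogeneous of degree zero, supported in $N_i$ and equal to $1$ near $p_i(K)$. Define

$$\psi_i(p)\equiv\|p\|\chi_i\sqrt{Y_i^2+D_i^4}=\max_{a^2+b^2\le1}\|p\|\chi_i\,(aY_i+bD_i^2),\tag{4}$$

extended by zero. The functions under the maximum have Lipschitz gradients on $\mathbb R^n$, with a common constant $C_L$. Hence $\psi_i+C_L\|\cdot\|^2/2$ is convex.

Put $\tilde g_i\equiv g_i+\eta\psi_i$ for $i\in J$, and leave the other functions unchanged. Here $\eta>0$ is so small that $\eta C_L\le1$ and $\tilde g_i$ retains half of the modulus of strong convexity of $g_i$. The subgradients of $\tilde g_i$ are obtained by differentiating with a maximizing pair $(a,b)$ in (4) held fixed.

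The function $\tilde g_i$ is $C^\infty$ outside the closed cone $\tilde Z_i\equiv Z_i\cup(\Lambda_i\cap\operatorname{supp}\chi_i)$. At $p=\lambda p_i(s)$, its subdifferential is a segment parallel to $v(s)$, possibly degenerate, with center $\nabla g_i(p)$. The new pairs $(p,z)$ thus have dimension at most $m+1$. So we have a modification, whose size tends to zero with $\eta$, and $p_i(K)\subset\tilde Z_i\setminus\{0\}$. Moreover, $x(s),p_i(s)$ still solve (1).

For $s\in K$ and small $\xi_i$, every subgradient of $\tilde g_i$ at $p_i(s)+\xi_i$ has the form

$$\nabla g_i(p_i(s))+\eta a_i\|p_i(s)\|v(s)+e_i,\qquad\|e_i\|\le c_1\|\xi_i\| .\tag{5}$$

Here $|a_i|\le1$, and $a_i=Y_i/\sqrt{Y_i^2+D_i^4}$ whenever $Y_i\neq0$, these functions being evaluated at $p_i(s)+\xi_i$. By the restrictions on $\eta$, the positive constant $c_1$, and the constants $c_2,\dots,c_5$ below, do not depend on $L$ or $\eta$.

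*Step 2: the triple is blocked.* From now on, $E_J$ refers to $\tilde g$. Let $x^0\in\mathbb R^n$. If $x^0$ is outside the closed set $E_J(K,d)$, we can use $d'=d$. Otherwise, $x^0\in E_J(s^0,d)$ for some $s^0\in K$. This $s^0$ is unique by (a), because $x^0$ determines the direction of $p_1$. Choose $\sigma\in\{-1,1\}$ with

$$\sigma\langle x^0-x(s^0),v(s^0)\rangle\le0 .\tag{6}$$

Let $d^\tau$ be obtained from $d$ by replacing $d_1$ with $d_1-\sigma\tau w(s^0)$. It suffices to show that $E_J(K,d^\tau)$ stays away from $x^0$ as $\tau\downarrow0$.

Suppose instead that, along a sequence $\tau\downarrow0$, there are $s\in K$ and $x\in E_J(s,d^\tau)$ with $x\to x^0$. We omit the sequence index and consider only sufficiently late terms. Uniqueness of $s^0$ gives $s\to s^0$. Write $p_i(s,d^\tau)=p_i(s)+\xi_i$, so that $\xi\to0$ and $\sum_i\xi_i=0$. By (1) and (5),

$$x-x(s)+\delta_{i1}\sigma\tau w(s^0)=s_i\big(\eta a_i\|p_i(s)\|v(s)+e_i\big).\tag{7}$$

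Take the inner product with $\xi_i$ and sum over $i$. Strong monotonicity of $\partial\tilde g_i$ gives

$$\sigma\tau\langle w(s^0),\xi_1\rangle\ge c_2\|\xi\|^2 .$$

Next, subtract (7) for $i=2$ from (7) for $i=1$, and take the inner product with $w(s)$. This gives $\tau\le c_3\|\xi\|$. Hence $\xi\ne0$ and $\sigma\langle w(s^0),\xi_1\rangle\ge2c_4\|\xi\|$, where $c_4\equiv c_2/(2c_3)$.

At the points $p_i(s)+\xi_i$, Taylor's formula gives

$$W_1=\langle w(s),\xi_1\rangle+O(\|\xi\|^2),\qquad u_i=\langle v(s),\xi_i\rangle+O(\|\xi\|^2).$$

Since $w(s)\to w(s^0)$ and $\sum_i\xi_i=0$, it follows that

$$D_1\ge\sigma W_1\ge c_4\|\xi\|,\qquad\Big|\sum_iu_i\Big|\le c_5\|\xi\|^2 .$$

We now specify $L$, which is chosen before $\eta$, by $Lc_4^2=c_5+m$. Then $\sigma\sum_iY_i\ge m\|\xi\|^2$. For some $i$, therefore, $\sigma Y_i\ge\|\xi\|^2\ge D_i^2$, and so $\sigma a_i\ge1/\sqrt2$. For this $i$, (7) yields

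$$\sigma\langle x-x(s),v(s)\rangle\ge\eta s_i\|p_i(s)\|/\sqrt2-o(1).$$

The numbers $s_i\|p_i(s)\|$ have a positive lower bound on $K$. Passing to the limit contradicts (6). □

**Lemma 6.** Any $\ell$ norms on $\mathbb R^n$ can be approximated, uniformly on the unit sphere, by the norms of a tuple $g\in\mathcal G^\ell$ with the following property: for every $J$ and every weight set $K$ for $J$, the triple $(J,K,d)$ is blocked for a dense set of $d$.

**Proof.** Smooth the dual norms, and add a small multiple of $\|\cdot\|^2$ to half their squares. This gives an approximating tame tuple $g^0$ with $Z_i=\{0\}$.

Enumerate all triples $(J_k,K_k,U_k)$, where $U_k$ is a rational open ball in $\mathbb R^{n\ell}$. At stage $k$, Lemma 5 gives a modification $g^k$ of $g^{k-1}$ and a blocked triple $(J_k,K_k,d^k)$ with $d^k\in U_k$. If the sizes have a sufficiently small sum, then $g^k$ converges to a tuple $g\in\mathcal G^\ell$ close to $g^0$.

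For $j\ge k$ and $i\in J_k$, the functions $g_i^j$ and $g_i^k$ agree near the compact set $p_i(K_k,d^k)$. By (1) and the continuity of $p$, the tuples $g^j$ and $g^k$ give the same set $E_{J_k}(K_k,d')$ for $d'$ sufficiently close to $d^k$.

Consequently, if $V$ is avoidable for the $k$-th triple at stage $k$, and $h$ is a positive integer, then every $g^j$ with $j\ge k$ satisfies

$$E_{J_k}(K_k,d')\cap V=\emptyset\quad\text{for some }d'\text{ with }\|d'-d^k\|<1/h .\tag{8}$$

Condition (8) defines an open subset of $\mathcal G^\ell$. At stage $k$, enumerate the countably many conditions (8) belonging to $k$. At stage $j$, bound the total size of all later modifications so that the limit satisfies the first $j$ conditions of each of the first $j$ lists. Then $g$ satisfies every condition (8), so all the triples $(J_k,K_k,d^k)$ are blocked for $g$. □

## 3 Main results

First, we consider gauges that depend on the demand points. In the following theorem, all customers use the same mapping $B$, so the problem is symmetric in the customers.

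**Theorem 1.** Let $n\ge2$, let $\gamma_0$ be a gauge on $\mathbb R^n$, and let $\varepsilon>0$. There is a continuous mapping $B$ whose gauges $\gamma_a$ are smooth, satisfy $|\gamma_a-\gamma_0|\le\varepsilon\|\cdot\|$ for all $a$, and have the following property. If $2\le\ell\le n$ and $B_1=\dots=B_\ell=B$, then every rule is dictatorial. If $\gamma_0$ is a norm, all $\gamma_a$ can be taken to be norms.

**Proof.** Take $\gamma$ close to $\gamma_0$ from Lemma 3. For $a\in\mathbb R^n$ with first coordinate $a^1$, and for small $\eta>0$, put

$$T(a)\equiv\mathrm{Id}+\eta\big(\sin((jn+k)a^1)\big)_{j,k=1}^n,\qquad\gamma_a(z)\equiv\gamma(T(a)z).$$

The frequencies $jn+k$ are distinct and positive. Hence, for nonzero $p$ and $q$, the analytic function $a\mapsto\langle T(a)^{\top}p,q\rangle$ is not identically zero. Thus $T(a)^\top p$ does not stay in a proper subspace as $a$ ranges over a nonempty open set.

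Let $\varphi$ be a rule. Suppose that the open set on which $\varphi(d)\notin\{d_1,\dots,d_\ell\}$ is nonempty. Apply Lemma 3 successively to the mappings $d\mapsto T(d_i)(\varphi(d)-d_i)$. We obtain nonzero vectors $p_i$ and a nonempty open set $U_1\times\dots\times U_\ell$ on which $\nabla\gamma_{d_i}(\varphi(d)-d_i)$ is a positive multiple of $T(d_i)^\top p_i$. By Lemma 1, these $\ell$ vectors are linearly dependent throughout that set.

However, since $\ell\le n$, we can choose $d_i\in U_i$ successively so that $T(d_i)^\top p_i$ is outside the span of its predecessors. This is a contradiction. Lemma 2 now shows that $\varphi$ is dictatorial. □

For $n\ge3$, part of the conclusion survives for any number of customers. The proof is the familiar argument with decisive coalitions (compare [7]).

**Theorem 2.** Let $n\ge3$ and $\ell\ge2$, and let all customers use the mapping $B$ of Theorem 1. For every rule $\varphi$, there is $i\in I$ such that $\varphi(d)=d_i$ whenever $d$ contains at most $n$ distinct points. In particular, no rule is anonymous.

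**Proof.** Let $\pi$ be a partition of $I$ into at most $n$ blocks. Restrict $\varphi$ to configurations that are constant on each block. By Theorem 1, or trivially if there is one block, some block $D(\pi)$ dictates. If $\pi'$ is coarser than $\pi$, then $D(\pi)\subset D(\pi')$.

Call $A\subset I$ decisive if $A=D(\{A,I\setminus A\})$, empty blocks being omitted. Every $D(\pi)$ is decisive. Two decisive sets $A,A'$ cannot be disjoint, since the dictating block of $\{A,A',I\setminus(A\cup A')\}$ would lie in both.

If a decisive set $A$ is split into nonempty sets $A_1,A_2$, then the dictating block of $\{A_1,A_2,I\setminus A\}$ is a smaller decisive set. Hence some singleton $\{i\}$ is decisive, and $i\in D(\pi)$ for all $\pi$. □

Next, we give two conditions under which dictatorship can be avoided.

**Theorem 3.** A Pareto rule that is not dictatorial exists in each of the following cases.

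(i) All gauges $\gamma_{i,a}$ are smooth and $\ell>n$.

(ii) The gauges are fixed, and one of them is of class $C^2$ outside the origin.

**Proof.** (i) Put $\bar d_1\equiv0$. For $j=2,\dots,n+1$, choose $\bar d_j\ne0$ orthogonal to $p_2,\dots,p_{j-1}$, and put $p_j\equiv\nabla\gamma_{j,\bar d_j}(-\bar d_j)$. Since $\langle p_j,-\bar d_j\rangle>0$, these $n$ vectors form a basis. Choose the remaining $\bar d_j$ arbitrarily.

Let $u$ be a boundary point of $B_1(0)$ with outer normal $-(p_2+\dots+p_{n+1})$, and put $p_1\equiv\nabla\gamma_{1,0}(u)$. Then the origin is interior to the convex hull of $p_1,\dots,p_{n+1}$.

When convex functions converge pointwise, their subgradients at convergent points accumulate only at subgradients of the limit [10, Theorem 24.5]. Hence $\nabla\gamma_{i,a}(z)$ is jointly continuous for $z\ne0$. So there are a bounded open neighborhood $U$ of $\bar d$ and $t_0>0$ with the following property. For $d\in U$ and $0<t\le t_0$, the origin is interior to the convex hull of the gradients of the first $n+1$ objectives at $x(d,t)\equiv d_1+tu$. Every movement from this point increases some objective, so $x(d,t)\in MS(d)$.

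Choose a continuous $\beta:\mathbb R^{n\ell}\to[0,t_0]$ supported in $U$, with $\beta(\bar d)>0$. Put $\varphi(d)\equiv x(d,\beta(d))$ on $U$ and $\varphi(d)\equiv d_1$ elsewhere. This is a Pareto rule. It equals $d_1$ outside a bounded set but not at $\bar d$, so it is not dictatorial.

(ii) Suppose that $\gamma_2$ is $C^2$, and let $e$ be a point of its unit ball farthest from the origin. The function $\gamma_2(z)^2-\|z\|^2/\|e\|^2$ has a minimum at $e$. Hence $\gamma_2^2$ has a positive definite Hessian near $e$. Choose $\bar d$ with $\bar d_1-\bar d_2=e$, and minimize

$$\gamma_1(x-d_1)^2+t\gamma_2(x-d_2)^2 .$$

For $d$ near $\bar d$ and small $t\ge0$, all minimizers lie within $O(\sqrt t)$ of $d_1$, where this function is strictly convex. The minimizer $x(d,t)$ is therefore unique. It follows that it is continuous in $(d,t)$ and Pareto optimal.

We have $x(d,0)=d_1$. For $t>0$ the gradient at $d_1$ is nonzero, so $x(d,t)\ne d_1$. Now define $\varphi$ as in (i). □

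By Theorem 1 and Theorem 3(i), *smooth gauges for which every rule is dictatorial exist exactly when $\ell\le n$.*

Next, we show that in sufficiently high dimension the gauges need not depend on the demand points. The conclusion then also covers set-valued and randomized choices.

**Theorem 4.** Let $\ell\ge2$ and $n\ge\ell^2+3$. Any $\ell$ norms on $\mathbb R^n$ can be approximated, uniformly on the unit sphere, by fixed norms $\gamma_1,\dots,\gamma_\ell$ whose squares have Lipschitz gradients and for which the following statements hold.

(i) If $G$ is lower semicontinuous and $G(d)\subset WMS(d)$ for all $d$, then $G(d)\subset\{d_1,\dots,d_\ell\}$ for all $d$.

(ii) Every rule is dictatorial.

(iii) If $\mu_d$ is a probability measure on $WMS(d)$ that depends weakly continuously on $d$, then every $\mu_d$ is concentrated on the demand points.

**Proof.** Take the norms from Lemma 6. To prove (i), suppose that

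$$O\equiv\{(d,x):x\in G(d)\setminus\{d_1,\dots,d_\ell\}\}$$

is nonempty. For nonempty $J\subset I$, let $O_J$ consist of those $(d,x)\in O$ for which $x$ is weak Pareto optimal for the customers in $J$ alone. These sets are closed in $O$. Moreover, $O_I=O$, and $O_J$ is empty when $|J|=1$.

Choose a minimal $J$ such that $O_J$ has nonempty interior in $O$. The finitely many sets $O_{J'}$ with $J'\subsetneq J$ are nowhere dense in $O$. Hence some point $(\bar d,\bar x)$ of the interior of $O_J$ belongs to none of them.

By Lemma 1, each point of $O_J$ has a weight vector $w$ supported in $J$. Near $(\bar d,\bar x)$, the weights $w_i$, $i\in J$, are bounded away from zero. Otherwise, a limiting weight vector would put $(\bar d,\bar x)$ in some $O_{J'}$. Taking $s_i$ proportional to $1/w_i$, we find a weight set $K$ and open neighborhoods $U$ of $\bar d$ and $V_0$ of $\bar x$ such that

$$G(d)\cap V_0\subset E_J(K,d)\qquad(d\in U).\tag{9}$$

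By lower semicontinuity, we may shrink $U$ so that the left side is never empty.

Choose $d\in U$ such that $(J,K,d)$ is blocked, and choose $x\in G(d)\cap V_0$. Let $V$ be an avoidable ball with $x$ in its interior. For all $d'$ near $d$, the set $G(d')$ meets $V\cap V_0$. By (9), $E_J(K,d')$ then meets $V$. This contradicts avoidability and proves (i).

Statement (ii) follows from (i) and Lemma 2. For (iii), weak continuity makes $d\mapsto\mu_d(V)$ lower semicontinuous for each open $V$. Hence $d\mapsto\operatorname{supp}\mu_d$ is lower semicontinuous. Since $WMS(d)$ is closed, (i) applies. □

By Theorem 3(ii), none of the norms in Theorem 4 can be $C^2$ outside the origin. They must also be pairwise different, since $\gamma_i=\gamma_j$ would make $(d_i+d_j)/2$ a rule.

Finally, we consider one fixed gauge shared by all customers.

**Theorem 5.** Suppose that all customers use the same fixed gauge $\gamma$.

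(i) If $n\le2$, an anonymous Pareto rule exists for every $\gamma$ and every $\ell$.

(ii) If $n\ge3$, there is a gauge $\gamma$ for which no anonymous rule exists for any even $\ell$.

**Proof.** (i) Let $S(d)$ be the set of minimizers of $\sum_i\gamma(x-d_i)^2$. It is a nonempty compact convex subset of $MS(d)$, and $S$ is locally bounded with closed graph. By strict convexity of the square, each $\gamma(x-d_i)$ is constant on $S(d)$. Hence $S(d)$ is a point or, when $n=2$, possibly a segment. If it is a point, $S$ is continuous at $d$.

Suppose that $S(d)$ is a segment with direction $v$, and let $x$ be in its relative interior. Each $x-d_i$ is interior to the cone over an edge of the unit ball parallel to $v$. Thus, for $(y,d')$ near $(x,d)$, the objective equals $\sum_i\langle p_i,y-d_i'\rangle^2$, where the $p_i$ are nonzero and orthogonal to $v$.

This quadratic function is minimized on a line parallel to $v$. The line depends continuously on $d'$ and contains $x$ when $d'=d$. Its points near $x$ are local, hence global, minimizers of the original objective. Therefore $S$ is also lower semicontinuous at $d$.

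So $S$ is continuous in the Hausdorff metric, and its midpoint is an anonymous Pareto rule.

(ii) First let $n=3$ and $\ell=2$. Let the unit ball $B$ be the convex hull of the square $\Sigma\equiv[-1,1]^2\times\{0\}$, the point $(0,0,-1)$, and the upper half of the Euclidean unit ball. Its support function is

$$h(q)=\max\big\{|q_1|+|q_2|,\ -q_3,\ \|(q_1,q_2,\max\{q_3,0\})\|\big\}.$$

Let $F(q)$ be the face of $B$ with outer normal $q\neq0$. It lies in the closed upper half-space if $q_3\ge0$, and in the closed lower half-space if $q_3\le0$. If $x\in WMS(d_1,d_2)$ is not a demand point, separation of the two gauge balls through $x$ gives a unit vector $q$ with

$$x-d_1\in\mathbb R_+F(q),\qquad x-d_2\in\mathbb R_+F(-q).\tag{10}$$

Let $\varphi$ be a rule, and let $e=(e_1,e_2,0)$ with $0<e_2<e_1$. Suppose that $x\equiv\varphi(0,e)\notin\{0,e\}$. By (10), $x_3=0$, so both faces meet $\Sigma$. The vectors $x$ and $e-x$, and hence $e$, lie in the cone over the face of $\Sigma$ with normal $(q_1,q_2)$. Thus $q_2=0$ and $q_1>0$. Now $h(q)=h(-q)=q_1$ forces $q=(1,0,0)$.

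For small $\varepsilon>0$, put $x^\varepsilon\equiv\varphi(0,e+(0,0,\varepsilon))$, and let $q^\varepsilon$ be a corresponding vector in (10). Then $x^\varepsilon\to x$, and the uniqueness just proved gives $q^\varepsilon\to(1,0,0)$.

We have $q_3^\varepsilon>0$, since otherwise $\varepsilon\le x_3^\varepsilon\le0$. Hence $F(-q^\varepsilon)\subset\Sigma$ for small $\varepsilon$. There are three cases.

* If $q_2^\varepsilon=0$, then $F(q^\varepsilon)=\{q^\varepsilon\}$, so $x_2^\varepsilon=0$.
* If $q_2^\varepsilon>0$, then $F(-q^\varepsilon)=\{(-1,-1,0)\}$, so $x_1^\varepsilon-x_2^\varepsilon=e_1-e_2$.
* If $q_2^\varepsilon<0$, then $F(q^\varepsilon)$ lies in the segment joining $q^\varepsilon$ and $(1,-1,0)$, while $F(-q^\varepsilon)=\{(-1,1,0)\}$. This gives $e_2\le x_2^\varepsilon\le0$, which is impossible.

In the limit,

$$x_2=0\quad\text{or}\quad x_1-x_2=e_1-e_2 .$$

Now raise the first demand point instead of the second. Since $B$ is invariant under a half-turn about the third axis, the same argument applies to $e-x$. It gives

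$$x_2=e_2\quad\text{or}\quad x_1-x_2=0 .$$

Together these alternatives force $x\in\{0,e\}$, a contradiction.

Using translations and the symmetries of the square, we obtain $\varphi(d_1,d_2)\in\{d_1,d_2\}$ for a dense set of pairs in the plane $\mathbb R^2\times\{0\}$. By Lemma 2, $\varphi$ is dictatorial on that plane, so it is not anonymous.

For even $\ell$, an anonymous rule would give an anonymous rule for two customers, by repeating each demand point $\ell/2$ times. For $n>3$, use the gauge $\gamma(z)+\|z'\|$ on $\mathbb R^3\times\mathbb R^{n-3}$. For demand points in $\mathbb R^3\times\{0\}$, its weak Pareto optimal solutions are those of the three-dimensional problem. □

## 4 Conclusions

We studied continuous choices of weak Pareto optimal solutions in unconstrained multicriteria location problems. For smooth gauges depending on the demand points, Theorems 1 and 3 show that dictatorship can be forced exactly when the number of customers does not exceed the dimension. For $n\ge3$, Theorem 2 shows that anonymity can be impossible for every $\ell\ge2$.

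For $n\ge\ell^2+3$, Theorem 4 shows that arbitrarily small changes of fixed norms can leave only the demand points as stable choices. This applies even if the original norms are strictly convex, in which case their whole solution mapping is continuous by [8]. For one common fixed gauge and even $\ell$, Theorem 5 shows that three is the first dimension in which anonymity can be impossible.

We have not determined the least dimension for Theorem 4. We have also not decided whether smoothness can be omitted from Theorem 3(i), or whether Theorem 5(ii) extends to odd $\ell$.
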